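# Recovery of Distributions via Moments: A Direct Proof of the Uniform Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of the theorem of Mnatsakanov and Hakobyan on the uniform rate $O(1/\alpha)$ for the moment-recovered cumulative distribution function (cdf) $F_{\alpha,\nu}$. It uses one observation about signs and Euler's integral for $k!$, and needs neither the gamma representation of $F_{\alpha,\nu}$ nor Taylor's formula. The density $f$ is assumed to be Lipschitz on $[0,1]$ with $f(1)=0$, which follows from the original hypothesis when derivatives at $1$ are two-sided. With one-sided derivatives the original statement is false, and the same proof supplies the correction: for every Lipschitz density on $[0,1]$ the uniform error is $f(1)/\sqrt{2\pi\alpha}+O(1/\alpha)$.

*AMS subject classifications:* Primary 62G05; secondary 44A60, 41A25.

*Keywords and phrases:* Hausdorff moment problem, moment-recovered distribution, uniform rate of convergence, Steffensen's inequality.

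**Contents**

1. Introduction
2. Notation and Assumptions
3. Asymptotic Properties of $F_{\alpha,\nu}$
4. Applications and Examples

## 1. Introduction

A cdf $F$ supported by $[0,1]$ is determined by its moment sequence $\nu$, and the constructive part of the Hausdorff moment problem is to compute $F$ from $\nu$. One solution is the family of approximants $F_{\alpha,\nu}$ in (2.1) below. It is a form of the classical inversion formula for Laplace transforms (Widder [11], Feller [4]), and its weak convergence to $F$ was studied in Mnatsakanov and Ruymgaart [7]. The main result of Mnatsakanov and Hakobyan [6, Theorem 3.2] states that if $F''=f'$ is bounded on $[0,1]$, then

$$
\sup_{0\le x\le 1}|F_{\alpha,\nu}(x)-F(x)|=O(1/\alpha),\qquad \alpha\to\infty. \tag{1.1}
$$

This note answers two questions about (1.1):

(i) What does its hypothesis have to mean at $x=1$?

(ii) How little is needed to prove it?

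As for (i), $F$ is constant to the right of $1$, so the existence of a two-sided derivative at $1$ forces $f(1)=0$. On this reading the theorem is true, and we prove it in full, with no restriction on $f(0)$. If one-sided derivatives are allowed, the uniform distribution is a counterexample (Example 4.1). In fact, for a Lipschitz density on $[0,1]$, (1.1) holds if and only if $f(1)=0$. Our proof therefore covers every case in which the statement in [6] is true.

As for (ii), the proof in [6] introduces a Poisson process, passes from its counts to its arrival times, and integrates by parts. The outcome is a representation

$$
F_{\alpha,\nu}(x)=E\,F(S/\alpha) \tag{1.2}
$$

with a gamma variable $S$. The estimate itself is then referred to Adell and de la Cal [1], where (1.2) was already used (see the account in Sangüesa [9, Section 2]). The shortest completion known to us expands $F$ by Taylor's formula and inserts the mean and variance of $S$. Expansions of this kind are carried out in [9]. The same representation appears in the recent work of Fathallah [3], who also exhibits boundary effects in the estimation of Poisson mixing densities.

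We bypass (1.2) altogether. The kernel that defines $F_{\alpha,\nu}$ lies between $0$ and $1$. After the indicator of an interval $[0,a]$ is subtracted, it therefore changes sign at $a$. This removes the absolute value from the error integral, and what is left is the sum $1+2+\dots+n$. The sign device is classical: it is the one behind Steffensen's inequality [10] (see Cerone [2] for variants) and the Neyman–Pearson lemma [8]. Our contribution is to apply it to (1.1), which we have not seen done before.

Section 2 fixes the notation. The proof of (1.1) consists of formulas (2.2) and (2.3) and the proof of Theorem 3.1. Nothing after that is needed for it. Corollary 3.1 evaluates the boundary term, and Corollary 3.2 finds the best constant when $f(1)=0$. Section 4 treats the counterexample, the quantile function and a binomial construction.

## 2. Notation and Assumptions

Let $F$ have a density $f$ on $[0,1]$ and moments $\nu=\{\mu_j\}$, where $\mu_j=\int_0^1t^jf(t)\,dt$. We write $[y]$ for the integer part of $y$, $I_A$ for the indicator of $A$, and $\|\cdot\|$ for the supremum norm on $[0,1]$. Throughout, $\alpha\ge1$ is real and $0\le x\le1$. The moment-recovered cdf is

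$$
F_{\alpha,\nu}(x)=\sum_{k=0}^{[\alpha x]}\sum_{j=k}^{\infty}\frac{(-\alpha)^{j-k}}{(j-k)!}\,\frac{\alpha^k}{k!}\,\mu_j . \tag{2.1}
$$

For $t\ge0$ put

$$
p_k(t)=e^{-\alpha t}\frac{(\alpha t)^k}{k!},\qquad P_\alpha(t,x)=\sum_{k=0}^{[\alpha x]}p_k(t),
$$

so that $0\le P_\alpha\le1$. The series for $e^{-\alpha t}$ converges uniformly on $[0,1]$. Summing it under the integral sign turns (2.1) into

$$
F_{\alpha,\nu}(x)=\int_0^1P_\alpha(t,x)f(t)\,dt. \tag{2.2}
$$

Euler's integral $\int_0^\infty u^ke^{-u}\,du=k!$ gives

$$
\int_0^\infty p_k(t)\,dt=\frac1\alpha,\qquad \int_0^\infty t\,p_k(t)\,dt=\frac{k+1}{\alpha^2}. \tag{2.3}
$$

Our smoothness assumption is

$$
|f(t)-f(s)|\le L|t-s|,\qquad s,t\in[0,1]. \tag{2.4}
$$

By the mean value theorem, the hypothesis of [6] implies (2.4) with $L=\|f'\|$, on either reading.

## 3. Asymptotic Properties of $F_{\alpha,\nu}$

Denote by $B_\alpha(x)=\int_1^\infty P_\alpha(t,x)\,dt$ the mass of the kernel outside $[0,1]$.

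**Theorem 3.1.** *If (2.4) holds, then for all $\alpha\ge1$ and $x\in[0,1]$,*

$$
\big|F_{\alpha,\nu}(x)-F(x)+f(1)B_\alpha(x)\big|\le\frac{\|f\|+L}{\alpha}. \tag{3.1}
$$

*In particular, if also $f(1)=0$, then (1.1) holds.*

*Proof.* Let $n=[\alpha x]+1$ and $a=n/\alpha$, so that $x<a\le x+1/\alpha\le2$. Set

$$
K(t)=P_\alpha(t,x)-I_{[0,a]}(t),\qquad t\ge0 .
$$

Since $0\le P_\alpha\le1$, we have $(t-a)K(t)\ge0$. Summing (2.3) over $k<n$ gives

$$
\int_0^\infty K(t)\,dt=0,\qquad \int_0^\infty tK(t)\,dt=\frac{n(n+1)}{2\alpha^2}-\frac{a^2}{2}=\frac{a}{2\alpha}.
$$

The function $h(t)=f(\min(t,1))$ is $L$-Lipschitz on $[0,\infty)$. Hence

$$
\Big|\int_0^\infty hK\,dt\Big|=\Big|\int_0^\infty\big(h(t)-h(a)\big)K(t)\,dt\Big|\le L\int_0^\infty(t-a)K(t)\,dt=\frac{La}{2\alpha}. \tag{3.2}
$$

By (2.2),

$$
\int_0^\infty hK\,dt=F_{\alpha,\nu}(x)+f(1)B_\alpha(x)-F(x)-\int_x^ah(t)\,dt. \tag{3.3}
$$

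The last integral lies in $[0,\|f\|/\alpha]$, and $a\le2$. This proves (3.1). ∎

**Remark 3.1.** The number $2\int_0^\infty tK\,dt=a/\alpha$ is the variance of $S/\alpha$ in (1.2), so the two approaches measure the same error. The earlier one first has to recognize $1-P_\alpha(\cdot,x)$ as a cdf and identify its law. The proof above does not even use the monotonicity of $P_\alpha(\cdot,x)$, and it differentiates nothing.

The next statement shows that the boundary term in (3.1) cannot be dropped.

**Corollary 3.1.** *Assume (2.4), and let $\alpha\to\infty$.*

*(i) We have*

$$
\|F_{\alpha,\nu}-F\|=\frac{f(1)}{\sqrt{2\pi\alpha}}+O\Big(\frac1\alpha\Big).
$$

*Thus (1.1) holds if and only if $f(1)=0$.*

*(ii) For each fixed $c\in(0,1)$, and whatever the value of $f(1)$,*

$$
\sup_{0\le x\le c}|F_{\alpha,\nu}(x)-F(x)|=O(1/\alpha).
$$

*Proof.* Keep $n$ and $a$ as above. The binomial theorem gives $p_k(1+s)=\sum_{j\le k}p_j(1)p_{k-j}(s)$. By (2.3), it follows that $\int_1^\infty p_k\,dt=\alpha^{-1}\sum_{j\le k}p_j(1)$. Summing over $k<n$ and using $jp_j(1)=\alpha p_{j-1}(1)$ for $j\ge1$, we get

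$$
B_\alpha(x)=\frac1\alpha\sum_{j<n}(n-j)\,p_j(1)=p_{n-1}(1)+(a-1)P_\alpha(1,x). \tag{3.4}
$$

(i) The function $B_\alpha$ is nonnegative and nondecreasing, so (3.1) yields

$$
\|F_{\alpha,\nu}-F\|=f(1)B_\alpha(1)+O(1/\alpha).
$$

At $x=1$ the last term of (3.4) lies in $[0,1/\alpha]$. With $m=[\alpha]$ and $\theta=\alpha-m$, Stirling's formula shows that the other term is

$$
p_m(1)=e^{-\theta}\Big(1+\frac{\theta}{m}\Big)^m\,\frac{e^{-m}m^m}{m!}=\frac{1+O(1/\alpha)}{\sqrt{2\pi\alpha}}.
$$

(ii) For $x\le c$, formula (3.4) gives $B_\alpha(x)\le P_\alpha(1,c)+1/\alpha$. Chebyshev's inequality for the Poisson law with mean $\alpha$ gives $P_\alpha(1,c)\le 1/(\alpha(1-c)^2)$. Now apply (3.1). ∎

When $f(1)=0$, inequality (3.2) also gives the best constant in (1.1).

**Corollary 3.2.** *If (2.4) holds and $f(1)=0$, then*

$$
\|F_{\alpha,\nu}-F\|\le L/\alpha,\qquad\alpha\ge1 .
$$

*For no $C<1$ is the bound $CL/\alpha$ valid throughout this class.*

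*Proof.* In this case $f(t)\le L(1-t)$ on $[0,1]$, and (3.2) and (3.3) say that

$$
|F_{\alpha,\nu}(x)-F(a)|\le\frac{La}{2\alpha}. \tag{3.5}
$$

Suppose first that $a\le1$. Since $a\ge1/\alpha$,

$$
0\le F(a)-F(x)\le L\int_{a-1/\alpha}^a(1-t)\,dt=\frac L\alpha\Big(1-a+\frac1{2\alpha}\Big)\le\frac L\alpha\Big(1-\frac a2\Big).
$$

Adding (3.5) gives the bound.

If $a>1$, then $F(a)=1$, and $1-F_{\alpha,\nu}(x)$ lies in $[0,L/\alpha]$ by (2.2) and (3.5). So does $1-F(x)$, because $1-x<1/\alpha$ and $\|f\|\le L$. The two numbers therefore differ by at most $L/\alpha$.

Finally, for $f(t)=2(1-t)$ we have $L=2$ and

$$
F_{\alpha,\nu}(0)-F(0)=\int_0^12(1-t)e^{-\alpha t}\,dt=\frac L\alpha\Big(1-\frac{1-e^{-\alpha}}{\alpha}\Big).
$$

Letting $\alpha\to\infty$ excludes every $C<1$. ∎

## 4. Applications and Examples

In this section we write out the counterexample from the Introduction and apply the method to two other constructions considered in [6].

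**Example 4.1.** Let $\mu_j=1/(j+1)$, so that $F(x)=x$. With one-sided derivatives at the endpoints, $f'=0$ on $[0,1]$. Take $x=1$ and $\alpha$ an integer, so that $a=1+1/\alpha$. By (2.2) and (2.3), $F_{\alpha,\nu}(1)=a-B_\alpha(1)$. Then (3.4) gives

$$
F(1)-F_{\alpha,\nu}(1)=\frac{e^{-\alpha}\alpha^\alpha}{\alpha!}-\frac{1-P_\alpha(1,1)}{\alpha}\sim\frac1{\sqrt{2\pi\alpha}},
$$

and (1.1) fails.

**Recovery of a quantile function.** The approximant of $Q=F^{-1}$ proposed in [6] is

$$
Q_\alpha(x)=\int_0^1P_\alpha(F(u),x)\,du .
$$

Theorem 4.3 of [6] asserts the rate $O(1/\alpha)$ on all of $[0,1]$ when $f'$ is bounded and $f$ is bounded away from zero. That statement needs the following correction.

**Corollary 4.1.** *If (2.4) holds and $f\ge\gamma>0$ on $[0,1]$, then*

$$
\|Q_\alpha-Q\|=\frac1{f(1)\sqrt{2\pi\alpha}}+O\Big(\frac1\alpha\Big),\qquad\alpha\to\infty .
$$

*For each fixed $c\in(0,1)$, the error is $O(1/\alpha)$ uniformly on $[0,c]$.*

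*Proof.* The function $Q$ is a cdf on $[0,1]$ with density $q=1/(f\circ Q)$. This density is Lipschitz with constant $L/\gamma^3$, and $q(1)=1/f(1)$. The substitution $u=Q(t)$ gives $Q_\alpha(x)=\int_0^1P_\alpha(t,x)q(t)\,dt$, which is (2.2) for $Q$. Apply Corollary 3.1. ∎

**The binomial construction.** For integer $\alpha$, let $b_k(t)=\binom\alpha kt^k(1-t)^{\alpha-k}$ and

$$
F^*_{\alpha,\nu}(x)=\sum_{k=0}^{[\alpha x]}\sum_{j=k}^{\alpha}\binom\alpha j\binom jk(-1)^{j-k}\mu_j=\int_0^1\sum_{k=0}^{[\alpha x]}b_k(t)\,f(t)\,dt .
$$

The uniform rate for this approximant is due to Mnatsakanov [5]. The argument of Theorem 3.1 proves it as well. No boundary term arises, because the kernel lives on $[0,1]$.

**Theorem 4.1.** *If (2.4) holds, then for every integer $\alpha\ge1$,*

$$
\|F^*_{\alpha,\nu}-F\|\le\frac{\|f\|}{\alpha+1}+\frac{L}{8(\alpha+2)} .
$$

*Proof.* Let $n=[\alpha x]+1$ and $a=n/(\alpha+1)$. Then $0<a\le1$ and $|a-x|\le1/(\alpha+1)$. Put $K=\sum_{k<n}b_k-I_{[0,a]}$, so that $(t-a)K(t)\ge0$ on $[0,1]$. The beta integrals

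$$
\int_0^1b_k\,dt=\frac1{\alpha+1},\qquad\int_0^1t\,b_k\,dt=\frac{k+1}{(\alpha+1)(\alpha+2)}
$$

give $\int_0^1K\,dt=0$ and $\int_0^1tK\,dt=a(1-a)/(2(\alpha+2))$. As in (3.2),

$$
|F^*_{\alpha,\nu}(x)-F(a)|=\Big|\int_0^1\big(f(t)-f(a)\big)K(t)\,dt\Big|\le\frac{La(1-a)}{2(\alpha+2)}\le\frac{L}{8(\alpha+2)} .
$$

It remains to add $|F(a)-F(x)|\le\|f\|/(\alpha+1)$. ∎

## References

[1] Adell, J. A. and de la Cal, J. (1993). On the uniform convergence of normalized Poisson mixtures to their mixing distribution. *Statist. Probab. Lett.* **18**, 227–232.

[2] Cerone, P. (2001). On some generalisations of Steffensen's inequality and related results. *J. Inequal. Pure Appl. Math.* **2**(3), Article 28.

[3] Fathallah, H. (2026). Minimax rates for Poisson mixing density estimation under polynomial exposures. arXiv:2609.05567.

[4] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, New York.

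[5] Mnatsakanov, R. M. (2008). Hausdorff moment problem: reconstruction of distributions. *Statist. Probab. Lett.* **78**, 1612–1618.

[6] Mnatsakanov, R. M. and Hakobyan, A. S. (2009). Recovery of distributions via moments. *IMS Collections*, 251–265.

[7] Mnatsakanov, R. and Ruymgaart, F. H. (2003). Some properties of moment-empirical cdf's with application to some inverse estimation problems. *Math. Methods Statist.* **12**, 478–495.

[8] Neyman, J. and Pearson, E. S. (1933). On the problem of the most efficient tests of statistical hypotheses. *Philos. Trans. Roy. Soc. London Ser. A* **231**, 289–337.

[9] Sangüesa, C. (2010). Uniform error bounds for a continuous approximation of non-negative random variables. *Bernoulli* **16**, 561–584.

[10] Steffensen, J. F. (1918). On certain inequalities between mean values, and their application to actuarial problems. *Skand. Aktuarietidskr.* **1**, 82–97.

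[11] Widder, D. V. (1934). The inversion of the Laplace integral and the related moment problem. *Trans. Amer. Math. Soc.* **36**, 107–200.
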